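# Shallow on Average: Estimating Decision Forests of Near-Minimal Mean Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision forest model of Chen and Mišić explains choice data through customers who check for products one at a time. Since it can fit any data, its empirical content lies in how much checking it requires. We determine this quantity, measured by the mean depth of a customer's path, for every data set of $M$ assortments up to a factor $O(\log^3 M)$. The characterization leads to a randomized estimation method that runs in expected polynomial time. Given $d$, it returns a forest of mean depth $O(d\log^3 M)$ whose $L_1$ training error is no larger than that of any forest of mean depth at most $d$. Under a standard complexity assumption, the same guarantee for maximum depth is impossible, even with a factor $M^{o(1)}$. We also show that data generated by any weakly rational choice model can be fit exactly by a forest whose customers inspect at most $1+\log_2 M$ offered products on average, and that this order is optimal. All guarantees are in-sample and hold for arbitrary assortments.

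## 1. Introduction

A firm that has recorded sales under several assortments would like a simple account of how its customers chose. Chen and Mišić (2022) proposed to give this account as a *decision forest*, a probability distribution over trees. A customer following a tree checks whether certain products are offered and then decides. Every choice model has such a representation, including models with decoy effects. The useful questions are therefore how simple a forest the data allow, and how to find one.

Chen and Mišić show that depth $M+1$ suffices for any $M$ assortments. They also show that depth $O(\log M)$ suffices with high probability when the assortments are uniformly random and the products are numerous. Neither bound uses the observed choices. Their estimation methods are exact column generation, which solves an integer program at each step, a greedy variant of it, and random sampling of trees. None is guaranteed to compete with the best shallow forest in polynomial time.

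To see why the observed choices matter, consider a store with $M$ products in which product $i$ alone is out of stock in week $i$. If each available product always has share $1/M$, one check per customer explains the data. If instead everybody buys product $i+1$ (modulo $M$) in week $i$, customers must locate the gap on the shelf, which takes about $M/2$ checks. The two data sets have the same assortments, and the general bound is $M+1$ for both.

We address both questions for every data set. We measure a forest by its *mean depth*, the length of a customer's path averaged over the population. Our contributions are the following.

1. **Characterization.** We give a family of linear inequalities in the choice probabilities and mean depths. Every forest satisfies them. Conversely, if they hold, some forest reproduces the choice probabilities exactly, with mean depths larger by a factor of at most $O(\log^3 M)$ (Theorem 2).

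2. **Estimation.** In expected polynomial time we find an exact fit whose mean depth is within $O(\log^3 M)$ of the minimum. Given a budget $d$, we can instead match the best $L_1$ training error available at mean depth $d$, using mean depth $O(d\log^3 M)$ (Theorem 3 and Corollary 1).

3. **Limits.** A logarithmic factor is unavoidable unless P = NP. For maximum depth, matching the best training error with a factor $M^{o(1)}$ in polynomial time would make the clique problem fixed-parameter tractable (Theorem 4).

4. **Weak rationality.** A utility-maximizing customer can be modeled as inspecting at most one offered product, the one she buys. Arbitrary data can require order $M$ inspections on average. For data from a weakly rational model, the worst case is $\Theta(\log M)$ (Theorem 1 and Proposition 1).

Section 2 reviews related work. Section 3 defines the model and our basic construction. Sections 4 and 5 treat model complexity and estimation, and Section 6 concludes. Proofs are in the electronic companion.

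## 2. Literature Review

### 2.1 Choice Modeling

Block and Marschak (1960) and Falmagne (1978) characterized random utility on complete data by linear inequalities. Farias et al. (2013) made the equivalent ranking-based model a tool for prediction from limited data.

Decision forests were introduced by Chen and Mišić (2022) and independently by Chen, Gallego and Tang (2019), who estimate them with random forests and prove consistency. Akchen and Mišić (2021) show that assortment optimization becomes harder as trees deepen. We know of no earlier approximation guarantee for the smallest depth that given stochastic choice data require.

### 2.2 Optimal Decision Trees

When all observed probabilities are zero or one, exact fitting is the classical problem of evaluating a function with few tests. Logarithmic approximations are known for it (Cicalese et al. 2014; see also Gupta et al. 2017 and Navidi et al. 2020), as is logarithmic hardness (Chakaravarthy et al. 2011). Our factor is weaker in this special case.

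These results concern one tree and a prescribed goal at each input. With stochastic data, the outcomes of each tree are unknown, and only their averages are prescribed. Drawing outcomes independently across assortments does not help, since it can turn constant choice probabilities into a labeling that needs order $M$ checks.

### 2.3 Other Areas

We borrow several ideas. Testing against a majority pattern, so that each surprise halves the remaining possibilities, goes back to Moshkov (1983) and Hegedűs (1995). Our inequalities are a stochastic analogue of fractional certificates in query complexity (Aaronson 2008). The repair step of Algorithm 1 is the rejection sampler for a maximal coupling (Thorisson 2000), which we nest inside the halving argument. Our use of the ellipsoid method is the round-or-cut technique of Carr et al. (2000). Proposition 1(a) plants independent bits on well-separated sets, in the spirit of Balcan and Harvey (2011).

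## 3. Decision Forests and Mean Depth

### 3.1 Choice Modeling Background

Let $\mathcal N=\{1,\dots,N\}$ be the products and let $\mathcal N^+=\mathcal N\cup\{0\}$, where $0$ is the no-purchase option. Fix a collection $\mathcal S$ of $M\ge2$ distinct assortments. A *choice table* $v=(v_{o,S})$ gives a probability distribution on $S\cup\{0\}$ for each $S\in\mathcal S$.

A choice model $P$, defined on all assortments, is *regular*, or *weakly rational*, if $P(o\mid T)\le P(o\mid S)$ whenever $S\subseteq T$ and $o\in S\cup\{0\}$.

Each split of a tree checks one product, and sends the customer left if it is offered and right otherwise. Each leaf names an option. As in Chen and Mišić (2022), no product is checked twice on a path, and a leaf may name a product only if its path turned left at that product. Write $t(S)$ for the option that tree $t$ selects from $S$. A forest $(F,\lambda)$ predicts

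$$\hat v_{o,S}=\sum_{t\in F}\lambda_t\,\mathbb I\{t(S)=o\}.$$

It *reproduces* $v$ if $\hat v=v$ on $\mathcal S$. Its *training error* against $v$ is $\frac1M\sum_{S\in\mathcal S}\|\hat v_S-v_S\|_1$.

### 3.2 Measures of Complexity

Let $\mathrm{checks}(t,S)$ be the number of splits on the path of $S$ in $t$, and let $\mathrm{left}(t,S)$ be the number of left turns. Define

$$D(S)=\sum_t\lambda_t\big(1+\mathrm{checks}(t,S)\big),\qquad I(S)=\sum_t\lambda_t\,\mathrm{left}(t,S).$$

We call $D(S)$ the *mean depth at $S$*. The quantity $I(S)$ is the mean number of offered products inspected. Given a distribution $\mu$ on $\mathcal S$, such as the shares of transactions, the *$\mu$-mean depth* is $\sum_S\mu(S)D(S)$.

The *maximum depth* is one plus the largest number of splits on any path. This is the depth used by Chen and Mišić, and it bounds every mean depth from above.

### 3.3 Building a Forest from Local Attempts

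We describe forests by randomized procedures that learn about $S$ only through checks. Suppose such a procedure halts almost surely on each $S\in\mathcal S$. Fixing its randomness, merging its $M$ paths and deleting repeated checks gives a tree, in which unused branches end in no purchase. There are finitely many trees, so the procedure defines a forest.

A *ticket* is a pair $(o,u)\in\mathcal N^+\times(0,1]$. We measure sets of tickets by total length, written $|\cdot|$. Given a table $v$, let

$$\Omega_S=\{(o,u):u\le v_{o,S}\}.$$

This set has measure one, and the option on a uniform ticket from it has distribution $v_S$.

An *attempt* for a collection $V\subseteq\mathcal S$ is a randomized checking procedure with the following properties for every $S\in V$.

- It either returns a ticket, or fails and names a collection $V'\subsetneq V$ containing $S$.
- There is a set $A_S\subseteq\Omega_S$ such that it returns a ticket in any measurable set $E$ with probability $|E\cap A_S|$.
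- It comes with a *test*, which uses checks to decide whether a given ticket of $\Omega_S$ lies in $A_S$.

> **Algorithm 1.** Sample$(V)$
>
> 1. Run the attempt for $V$. If it returns a ticket, return that ticket.
> 2. Otherwise it names $V'$. Call Sample$(V')$ repeatedly, with fresh randomness, until the test for $V$ finds a ticket outside $A_S$. Return that ticket.

**Lemma 1.** *Suppose an attempt is given for every nonempty $V\subseteq\mathcal S$. On $S\in V$, Sample$(V)$ halts almost surely and returns a uniform ticket from $\Omega_S$. For any nonnegative cost that adds over operations, its expected cost on $S$ satisfies*

$$C(V)\le\alpha(V)+\beta(V)+\mathbb E[C(V')\mid\text{failure}].\tag{1}$$

*Here $\alpha(V)$ is the expected cost of the attempt, and $\beta(V)$ is the expected cost of testing a uniform ticket from $\Omega_S$. The last term is zero if failure has probability zero.*

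The point is that the recursive term has coefficient one. A failure of probability $\theta$ takes $1/\theta$ calls on average to repair, so costs add across levels of the recursion rather than multiply.

## 4. Model Complexity Guarantees

### 4.1 Weakly Rational Data

A ranking is a tree with at most one left turn on each path. Data from a random utility model can thus be reproduced with $I(S)\le1$. Regularity is much weaker than random utility, but it still imposes a strong bound.

**Theorem 1.** *Let $P$ be a regular choice model and let $\mu$ be a positive distribution on $\mathcal S$. Some forest reproduces $P$ on $\mathcal S$ and satisfies*

$$I(S)\le 1+\log_2\frac1{\mu(S)}\qquad\text{for all }S\in\mathcal S.$$

*In particular, $I(S)\le1+\log_2M$ can be achieved for all $S\in\mathcal S$ at once.*

The bound does not depend on the number of products or the sizes of the assortments. The next result shows that the logarithm, the regularity assumption and the averaging are all needed.

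**Proposition 1.** *For arbitrarily large $M$, there are data sets of each of the following kinds.*

*(a) The data come from a regular model, and every forest reproducing them has $\frac1M\sum_SI(S)=\Omega(\log M)$.*

*(b) Every forest reproducing the data has $\frac1M\sum_SI(S)\ge(M-1)/2$.*

*(c) The data come from a regular model, and every forest reproducing them has a path with $\Omega(M^{1/4})$ left turns.*

### 4.2 Arbitrary Data

We now count all checks and drop regularity. For nonempty $R\subseteq\mathcal S$, the *consensus assortment* $y_R$ consists of the products offered in more than half of the members of $R$. It need not belong to $\mathcal S$. A set $Q$ of products *separates* $S$ from $y_R$ if it meets the symmetric difference $S\triangle y_R$.

For $|R|\ge2$, build a set $G_R$ greedily. Repeatedly add the product that separates the most new members of $R$ from $y_R$, breaking ties by index, until at least $|R|/4$ members are separated. This terminates because at most one member equals $y_R$. For $|R|=1$, set $G_R=\emptyset$. Define

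$$
\begin{aligned}
\Lambda_R(v)=\min_{\pi,a\ge0}\quad&\sum_{o\in\mathcal N^+}\sum_{j\in\mathcal N}a_{o,j}+|G_R|\,\pi_*\\
\text{subject to}\quad&\pi_*+\sum_{o\in\mathcal N^+}\pi_o=1,\\
&\pi_o-\sum_{j\in S\triangle y_R}a_{o,j}\le v_{o,S}\qquad(o\in\mathcal N^+,\ S\in\mathcal S),
\end{aligned}\tag{2}
$$

with the additional constraint $\pi_*=0$ when $|R|=1$. The program is always feasible. For $|R|\ge2$, take $\pi_*=1$. For $R=\{S\}$, take $\pi_o=v_{o,S}$ and all $a_{o,j}=1$.

One can read $\pi_o$ as the share of customers who choose $o$ at the consensus assortment, and $a_{o,j}$ as the share who do so after checking $j$. The second constraint says that an option can lose only customers who notice a change. The share $\pi_*$ consists of customers who check enough to rule out a constant fraction of $R$.

Let $c=(c_S)_{S\in\mathcal S}$ have entries at least one. Call $(v,c)$ *attainable* if some forest reproduces $v$ with $D(S)\le c_S$ for every $S\in\mathcal S$. Throughout, put

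$$H=1+\ln M,\qquad\rho=90H^3.$$

**Theorem 2.** *If $(v,c)$ is attainable, then*

$$\Lambda_R(v)\le\frac2{|R|}\sum_{S\in R}c_S\qquad\text{for every nonempty }R\subseteq\mathcal S.\tag{3}$$

*Conversely, if (3) holds, then $(v,\rho c)$ is attainable.*

Each condition in (3) concerns behavior at a single reference assortment. The solutions for different $R$ need not be consistent with one another. Lemma 1 nevertheless assembles them into one population that reproduces the entire table.

## 5. Estimation Methods

### 5.1 Estimation in Polynomial Time

There are exponentially many conditions (3), but a run of Algorithm 1 uses only polynomially many in expectation. We can therefore try to build a forest from a candidate $(v,c)$. We either succeed or encounter a violated condition, which gives a cutting plane.

**Theorem 3.** *Consider an explicitly given rational linear minimization problem in $(v,c)$ and auxiliary variables. Suppose that its feasible region is bounded, and that its constraints make $v$ a choice table and impose $1\le c_S\le N+1$. Suppose also that $(v,c)$ is attainable at some feasible point. A randomized algorithm with expected polynomial running time always returns:*

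- *a feasible point whose objective value is no larger than that of any feasible point with attainable $(v,c)$; and*
- *an explicit forest that reproduces the returned $v$ and satisfies $D(S)\le\rho c_S$ for the returned $c$ and all $S\in\mathcal S$.*

**Corollary 1.** *Let an observed table $v^0$, a distribution $\mu$ on $\mathcal S$, a budget $d\ge1$ and a tolerance $\varepsilon>0$ be given as rational numbers. Each of the following can be found in expected polynomial time.*

*(a) A forest reproducing $v^0$ whose $\mu$-mean depth is at most $\rho$ times the minimum possible.*

*(b) A forest of $\mu$-mean depth at most $\rho d$ whose training error is no larger than that of any forest of $\mu$-mean depth at most $d$.*

*(c) A forest of maximum depth at most $\lceil2\rho d/\varepsilon\rceil$ whose training error exceeds by at most $\varepsilon$ that of any forest of maximum depth at most $d$.*

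The benchmark in (b) includes all forests of maximum depth at most $d$. The returned error is thus at most the optimal value of Chen and Mišić's $L_1$ estimation problem over all trees of that depth. The exponent in the running time does not depend on $d$.

### 5.2 Limits of Efficient Estimation

**Theorem 4.** *The following statements hold even for tables with entries in $\{0,1\}$.*

*(a) For some $\gamma>0$, it is NP-hard to achieve Corollary 1(a) with $\gamma\ln M$ in place of $\rho$.*

*(b) Let $g(M)=M^{o(1)}$. Suppose a polynomial-time algorithm, given a table and $d$, returns a forest of maximum depth at most $g(M)d$ whose training error exceeds the optimum at maximum depth $d$ by at most $1/M$. Then the existence of a $k$-clique in an $n$-vertex graph can be decided in time $f(k)n^{O(1)}$ for some function $f$. The clique algorithm is randomized if the given algorithm is.*

Part (a) is the familiar set cover obstruction. The conclusion of part (b) contradicts the standard assumption of parameterized complexity. Under that assumption, mean depth cannot be replaced by maximum depth in Corollary 1(b), and the factor $1/\varepsilon$ in Corollary 1(c) cannot be replaced by a power of $\log(1/\varepsilon)$.

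## 6. Conclusions

The mean depth that a data set requires is determined, up to a polylogarithmic factor, by local linear conditions. A forest within that factor can be found in expected polynomial time with no loss of fit. For weakly rational data, logarithmically many inspections of offered products suffice on average.

We have not closed the gap between the factors $\log M$ and $\log^3M$. Our constants are large, and Theorems 2 and 3 are informative mainly for large collections of assortments that are costly to tell apart, as with scattered stockouts. Out-of-sample accuracy and practical performance remain to be studied.

---

# Electronic Companion

## EC.1 Proofs

### EC.1.1 Proof of Lemma 1

Fix $S$ and use induction on $|V|$. The attempt fails with probability

$$\theta=1-|A_S|=|\Omega_S\setminus A_S|.$$

If $\theta=0$, the claims are immediate. This includes $V=\{S\}$, where no smaller collection can be named.

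Otherwise, condition on failure and on $V'$. By induction, the calls in step 2 give independent uniform tickets from $\Omega_S$. Each ends the loop with probability $\theta$, and the final ticket is uniform on $\Omega_S\setminus A_S$. The overall output therefore lies in $E\subseteq\Omega_S$ with probability

$$|E\cap A_S|+\theta\cdot\frac{|E\setminus A_S|}{\theta}=|E|.$$

The iterations are independent and identically distributed, and their number is a stopping time with mean $1/\theta$. By Wald's identity, the conditional expected cost of the loop is $(C(V')+\beta(V))/\theta$. Average over $V'$, multiply by $\theta$ and add $\alpha(V)$ to obtain (1). ∎

### EC.1.2 Proof of Theorem 1

Put $v_{o,S}=P(o\mid S)$. Charge one unit for a check that finds its product, and nothing for other operations. Given $V$, let $U$ be the union of its members. We define the attempt in two cases.

**Case 1: for some $j\in U$, the members of $V$ containing $j$ have weight at most $\mu(V)/2$.** Check $j$, fail, and name the members of $V$ that agree with the answer. Both answers occur in $V$, so this is a proper subcollection. Here $A_S=\emptyset$ and the test is free. The attempt costs one only when $j\in S$, and then $\mu(V')\le\mu(V)/2$.

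**Case 2: there is no such $j$.** Draw a uniform ticket from $\{(o,u):u\le P(o\mid U)\}$. If $o=0$, return it. Otherwise check $o$, and return the ticket if $o$ is offered. If it is not, fail and name the members of $V$ that lack $o$. Their weight is less than $\mu(V)/2$. Here

$$A_S=\{(o,u):o\in S\cup\{0\},\ u\le P(o\mid U)\}.$$

Since $S\subseteq U$, regularity gives $A_S\subseteq\Omega_S$. A ticket of $\Omega_S$ lies in $A_S$ exactly when $u\le P(o\mid U)$, so the test is free. The attempt costs at most one.

In both cases, (1) and induction on $|V|$ give

$$C(V)\le1+\log_2\frac{\mu(V)}{\mu(S)}.$$

Run Sample$(\mathcal S)$ and choose the option on the ticket. If this is a product, the attempt that produced the ticket found it to be offered. The procedure therefore defines a valid forest, which reproduces $v$ and has $I(S)\le C(\mathcal S)$. ∎

### EC.1.3 Proof of Proposition 1

**(a)** Take $N=\lceil65\ln M\rceil$. For independent uniform assortments $S$ and $S'$, Hoeffding's inequality gives $\Pr(|S\setminus S'|<N/8)\le e^{-N/32}$. Since $M^2e^{-N/32}<1$, there is a collection $\mathcal S$ of size $M$ with $|S\setminus S'|\ge N/8$ for all distinct members. In particular, each member has at least $N/8$ products.

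For $\mathcal T\subseteq\mathcal S$ and any assortment $T$, let

$$\phi(T)=\max\Big\{0,\ 1-\frac8N\min_{S\in\mathcal T}|T\setminus S|\Big\},$$

with $\phi=0$ if $\mathcal T$ is empty. Set $P(i\mid T)=(8+\phi(T))/(16N)$ for $i\in T$. The total purchase probability $p(T)$ is at most $9/16$.

Adding a product lowers $\phi$ by an amount in $[0,8/N]$. No incumbent product gains, and together they lose at most $1/(2N)$. The new product receives at least $1/(2N)$, so the no-purchase option does not gain either. Thus $P$ is regular.

On $\mathcal S$ we have $\phi(S)=\mathbb I\{S\in\mathcal T\}$. Choose independent uniform signs $\sigma_S$ and put $\mathcal T=\{S:\sigma_S=1\}$. Then

$$\mathbb E\,\frac1M\sum_S\sigma_Sp(S)=\frac1M\sum_S\frac{|S|}{32N}\ge\frac1{256}.$$

Let $k(\sigma)$ be the least value of $\frac1M\sum_SI(S)$ among forests reproducing these data, and let $\ell=\lfloor N/1000\rfloor$. In an optimal forest, replace each node reached just after an $\ell$th left turn by a no-purchase leaf. By Markov's inequality, this changes the purchase probabilities by at most $k(\sigma)/\ell$ on average over $\mathcal S$.

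Every node of a truncated tree is addressed by a string of at most $N$ turns, of which at most $\ell$ are left. The number of addresses is at most

$$Z=(N+1)\sum_{i\le\ell}\binom Ni\le(N+1)(1000e)^{N/1000}=O(M^{0.6}).$$

Labeling each address with a product to check, "purchase" or "no purchase" shows that truncated trees have at most $(N+2)^Z$ purchase indicators. By the standard maximal inequality for sums of random signs, the expected maximum of $\frac1M\sum_S\sigma_S\mathbb I\{t(S)\ne0\}$ over these trees is at most $\sqrt{2Z\ln(N+2)/M}=o(1)$. Hence

$$\frac1{256}\le o(1)+\frac{\mathbb E\,k(\sigma)}{\ell},$$

and some $\sigma$ has $k(\sigma)=\Omega(\log M)$.

**(b)** Take $N=M$ and $S_i=\mathcal N\setminus\{i\}$, with product $i+1$ (modulo $M$) chosen from $S_i$ with certainty. Every tree of positive weight must send these assortments to different leaves. Its leftmost path therefore checks at least $M-1$ products. The assortment missing the $r$th of these makes at least $r-1$ left turns, and an assortment missing none of them makes at least $M-1$. The average is at least $(M-1)/2$.

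**(c)** For $i\in T$, let

$$P(i\mid T)=\frac{1+\mathbb I\{i=1,\ |T|\le N-2\}}{2N}.$$

When a product is added, no incumbent product gains, the incumbents lose at most $1/(2N)$, and the new product receives at least that much. So $P$ is regular. Let $\mathcal S$ consist of the assortments that contain product 1 and omit at most two products. Then $M=\Theta(N^2)$.

For a function $h$ on $\mathcal S$ and distinct $i,j\ne1$, put

$$\Delta_{ij}h=h(\mathcal N\setminus\{i,j\})-h(\mathcal N\setminus\{i\})-h(\mathcal N\setminus\{j\})+h(\mathcal N).$$

For $h=P(1\mid\cdot)$, every such difference equals $1/(2N)$.

Now let $h(S)=\mathbb I\{t(S)=1\}$, where $t$ has at most $\ell$ left turns on every path. Let $Q_0$ and $Q_i$ be the sets of products it checks on $\mathcal N$ and on $\mathcal N\setminus\{i\}$. Their sizes are at most $\ell$ and $\ell+1$. The difference vanishes if $i,j\notin Q_0$. It also vanishes if $i\in Q_0$ and $j\notin Q_0\cup Q_i$. So at most $\ell(2\ell+1)$ pairs contribute, each by at most 2.

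If all trees of a forest reproducing the data have this property, summing over pairs gives

$$2\ell(2\ell+1)\ge\frac1{2N}\binom{N-1}2.$$

Thus $\ell=\Omega(\sqrt N)=\Omega(M^{1/4})$. ∎

### EC.1.4 Proof of Theorem 2

**Necessity.** Fix $R$ and write $y=y_R$. We first claim that any set $Q$ separating at least half of $R$ from $y$ satisfies $|Q|\ge|G_R|$. Until the greedy construction stops, more than $|R|/4$ members are separated by $Q$ but not yet by the greedy set. Each greedy step thus separates more than $|R|/(4|Q|)$ new members, and the construction stops within $|Q|$ steps.

Draw a tree $t$ from a forest attaining $(v,c)$ and follow the path of $y$. If the checks on some prefix of this path separate at least half of $R$ from $y$, let $Q$ be the checks on the shortest such prefix, and give $t$ the label $*$. Otherwise, let $Q$ contain all checks on the path, and give $t$ the label $t(y)$. When $|R|=1$, the label $*$ never occurs.

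Each check in $Q$ is made at a node reached by more than half of $R$. Consequently,

$$|Q|\le\frac2{|R|}\sum_{S\in R}\mathrm{checks}(t,S).$$

Let $\pi$ be the distribution of the label, and let $a_{o,j}$ be the probability that the label is $o$ and $j\in Q$. If the label is $o$ and $Q$ does not separate $S$ from $y$, then $t(S)=o$. A union bound shows that $(\pi,a)$ is feasible for (2). By the claim, its objective value is at most $\mathbb E|Q|$. This proves (3).

**Sufficiency.** We define attempts, bound their cost, and apply Lemma 1.

*Step 1: the attempt.* Define the *class* of $S$ to be $\lfloor\log_2c_S\rfloor$. Given $V$, let $i$ be the lowest class present, and let $R$ be the members of $V$ in that class. Write $y=y_R$. By (3), $\Lambda_R(v)\le4\cdot2^i$. Fix a feasible solution $(\pi,a)$ of (2) with value at most $5\cdot2^i$. The slack will permit rounding in Section EC.1.5.

Let $W=\{(o,u):u\le\pi_o\}$. For $(o,u)\in W$, call $S'\in\mathcal S$ *bad* if $v_{o,S'}<u$. Every bad $S'$ satisfies

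$$\sum_{j\in S'\triangle y}a_{o,j}>\pi_o-u\ge0.$$

Let $Q(o,u)$ be the set obtained by greedily adding products until all bad assortments are separated from $y$. A greedy cover of at most $M$ elements has size at most $M$, and at most $H$ times the value of any fractional cover (Lovász 1975). Writing $b_o=H\sum_ja_{o,j}$, we obtain for $u<\pi_o$

$$|Q(o,u)|\le\min\Big\{M,\ \frac{b_o}{\pi_o-u}\Big\}.\tag{EC.1}$$

The attempt is as follows. With probability $\pi_*$, check $G_R$ and fail. Otherwise draw a uniform ticket $\omega\in W$ and check $Q(\omega)$. Return $\omega$ if all answers agree with $y$, and fail if they do not. On failure, name the members of $V$ that agree with all answers received in this attempt.

Since $|W|=1-\pi_*$, tickets are returned with density one on

$$A_S=\{\omega\in W:Q(\omega)\cap(S\triangle y)=\emptyset\}.$$

The assortment $S$ is not bad for any ticket in this set, so $A_S\subseteq\Omega_S$. To test a ticket $\omega$, see whether it lies in $W$, and if so check $Q(\omega)$.

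*Step 2: progress on failure.* If an answer disagrees with $y$, at most half of $R$ shares that answer. The only other way to fail is to check $G_R$ and receive answers that all agree with $y$, which excludes at least a quarter of $R$. In either case,

$$|V'\cap R|\le\tfrac34|R|.\tag{EC.2}$$

In particular $V'\subsetneq V$, so this is an attempt in the sense of Section 3.3.

*Step 3: the cost of one level.* Charge one unit per check. For $b>0$, splitting the range of integration at $b/M$ and $b$ gives

$$\int_0^{\pi_o}\min\{M,b/x\}\,dx\le b+b\ln M+\pi_o=Hb+\pi_o.$$

This also holds for $b=0$. By (EC.1),

$$\alpha(V)\le\pi_*|G_R|+\int_W|Q(\omega)|\,d\omega\le\pi_*|G_R|+H^2\sum_{o,j}a_{o,j}+1\le6H^22^i.$$

A uniform ticket from $\Omega_S$ has density at most one on $W$, so $\beta(V)$ satisfies the same bound.

*Step 4: the total cost.* By (1), the expected cost on $S$ is at most the largest sum of $\alpha+\beta$ along a chain of failures starting at $\mathcal S$. Every collection in the chain contains $S$. Its lowest class is therefore at most the class of $S$, and this lowest class never decreases along the chain. By (EC.2), each class is lowest for at most $1+\log_{4/3}M\le3.5H$ steps. Hence

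$$C(\mathcal S)\le3.5H\sum_{i=0}^{\lfloor\log_2c_S\rfloor}12H^22^i\le84H^3c_S.\tag{EC.3}$$

Choose the option on the ticket returned by Sample$(\mathcal S)$. It has distribution $v_S$. If it is a product, make one final check of that product, which succeeds for $S\in\mathcal S$. The resulting forest is valid, reproduces $v$, and has $D(S)\le84H^3c_S+2\le\rho c_S$. ∎

### EC.1.5 Proof of Theorem 3

We first make the preceding construction algorithmic.

**Lemma EC.1.** *Given a rational choice table $v$ and rational $c\ge1$, a randomized algorithm with expected polynomial running time always returns either a collection $R$ violating (3), or an explicit forest attaining $(v,\rho c)$.*

*Proof.* **Finite precision.** Let $L$ be a common denominator of $v$, multiplied by $N(N+1)$. Whenever Sample$(V)$ is called, solve (2) for the corresponding $R$. If (3) fails, stop and report $R$.

Otherwise, round each $\pi_o$ down to a multiple of $1/L$ and add the remainder to $\pi_*$. This preserves feasibility and raises the objective by at most one. When $R=\{S\}$, the constraints force $\pi_o=v_{o,S}$, so nothing changes. All later operations on a ticket $(o,u)$ depend only on $o$ and $\lceil Lu\rceil$. Attempts and tests thus take expected polynomial time. A chain of failures has at most $M$ collections, so by (1) a complete run does too.

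**Small trees.** Suppose a tree assigns to each $S\in\mathcal S$ an option in $S\cup\{0\}$. Remove branches that no member of $\mathcal S$ reaches, and contract every split at which all arriving members agree. Then add a check of the chosen product at each leaf that needs one. This adds at most one check per path and leaves maximum depth at most $M+1$. Likewise, any assignment of available options to $\mathcal S$ is realized by a tree of maximum depth at most $M+1$, obtained by splitting until all members are apart.

**Sampling.** A round draws $K=4(N+1)(M+1)^4$ independent random tapes. For each tape, run Sample$(\mathcal S)$ on all $M$ assortments. If no violation appears, form the $K$ trees and reduce them as above.

Let $\delta_S$ be the total variation distance between $v_S$ and the empirical distribution of options at $S$. Accept the round if $\sum_S\delta_S\le1/(M+1)$ and the empirical mean depth at every $S$ is at most $84H^3c_S+3$.

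We claim that a round reports a violation or is accepted with probability at least $1/2$. For the analysis, imagine that a call encountering a violation instead returns a uniform ticket from $\Omega_S$ at no cost. The proofs of Lemma 1 and (EC.3) treat each $S$ separately, so they apply to these ideal runs. The ideal and actual runs coincide when no violation appears.

For the ideal runs, the Cauchy–Schwarz inequality gives $\mathbb E\delta_S\le\frac12\sqrt{(N+1)/K}$. By Markov's inequality, the first acceptance condition fails with probability at most $1/4$.

For the second condition, let $X_S$ be the minimum of $M+1$ and two plus the number of checks in an ideal run on $S$. When no violation appears, $X_S$ bounds the depth of $S$ in the reduced tree. Its mean is at most $84H^3c_S+2$, and its variance is at most $M^2/4$. By Chebyshev's inequality, the probability that some empirical mean of $X_S$ exceeds its expectation by more than one is at most $M^3/(4K)\le1/4$. This proves the claim.

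Repeat rounds until one reports a violation or is accepted. The expected time is polynomial.

**Exact correction.** After an accepted round, lay out its trees on consecutive subintervals of $[0,1]$ of length $1/K$. For each $S$, reassign the option chosen at $S$ on intervals of total length $\delta_S$, so that each option $o$ occupies length exactly $v_{o,S}$. Doing this for all $S$ creates polynomially many intervals with rational endpoints.

On each interval where an option changed, substitute a tree of maximum depth at most $M+1$ that realizes the new assignment. The resulting forest reproduces $v$. Each mean depth rises by at most $(M+1)\sum_S\delta_S\le1$, and so is at most $84H^3c_S+4\le\rho c_S$. ∎

*Proof of Theorem 3.* Let $\mathcal K$ be the set of feasible points of the given program that satisfy (3). By Theorem 2, it contains every feasible point with attainable $(v,c)$.

The table $v$ appears only on the right-hand side of (2). By duality, $\Lambda_R(v)$ is a maximum of affine functions of $v$, one for each vertex of a dual polyhedron that does not depend on $v$. These vertices have polynomial encoding length. Thus $\mathcal K$ is a nonempty polytope described by inequalities of polynomial encoding length. A violated condition (3) yields such an inequality through an optimal dual vertex.

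Let $z_{\mathcal K}$ be the minimum of the objective over $\mathcal K$. For a computable integer $B$ of polynomial encoding length, $z_{\mathcal K}$ lies in $[-B,B]$ and has denominator at most $B$.

We use the following result (Grötschel et al. 1988, Section 6.4). Given a separation oracle for a rational polyhedron and a bound on the encoding length of its defining inequalities, one can find a point in it or declare it empty in oracle-polynomial time.

For rational $z$, a *trial at $z$* runs this algorithm on the part of $\mathcal K$ with objective value at most $z$. At each queried or returned point, first check the explicit constraints and the objective bound. If they hold, apply Lemma EC.1. If the lemma gives a forest, end the trial successfully. If it gives a violation, supply the separating inequality. Every supplied inequality is valid. So a trial either returns a feasible point of value at most $z$ with the required forest, or proves that $z<z_{\mathcal K}$.

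The trial at $B$ succeeds. Bisect $[-B-1,B]$ until we have $z^-<z_{\mathcal K}$, a successful trial at $z^+$, and $z^+-z^-<1/B^2$. The interval $[z^-,z^+]$ contains at most one fraction with denominator at most $B$. If there is one, find it by continued fractions and run one more trial there. Return the best successful result.

If $z^+\le z_{\mathcal K}$, this result has value at most $z_{\mathcal K}$. Otherwise the last trial was at $z_{\mathcal K}$ itself, and it succeeded. ∎

### EC.1.6 Proof of Corollary 1

For (a), fix $v=v^0$ and minimize $\sum_S\mu(S)c_S$ in Theorem 3. An attainable point exists because every table is reproduced by a forest of maximum depth at most $N+1$ (Chen and Mišić 2022).

For (b), minimize $\frac1M\sum_S\|v_S-v^0_S\|_1$, written with bounded auxiliary variables, subject to $\sum_S\mu(S)c_S\le d$. The one-leaf tree gives an attainable point.

For (c), use the same objective with the constraints $c_S\le d$. In the returned forest, replace every split at depth $\lceil2\rho d/\varepsilon\rceil$ by a no-purchase leaf. By Markov's inequality, this changes the choice at each $S$ with probability at most $\varepsilon/2$. The training error rises by at most $\varepsilon$. ∎

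### EC.1.7 Proof of Theorem 4

**(a)** Take a set cover instance with $m$ elements. We may assume that each element belongs to some set, and that no two elements belong to exactly the same sets. Create one product for each set and an additional product $p$.

From $S_0=\{p\}$, the choice is $p$. For each element $e$, let $S_e$ contain $p$ and the sets covering $e$, with choice $0$. Put all the weight of $\mu$ on $S_0$.

Every tree of positive weight in an exact fit must check $p$ and a set cover on the path of $S_0$. Conversely, any cover gives such a tree. If the smallest cover has size $\tau$, the least $\mu$-mean depth is therefore $\tau+2\le3\tau$. The claim follows because set cover is NP-hard to approximate within some positive constant times $\ln m$ (Dinur and Steurer 2014).

**(b)** We use the following theorem of Lin (2018). Let $k\equiv5\pmod6$, let $s=\binom k2$, and let $n$ be sufficiently large in terms of $k$. From an $n$-vertex graph, one can construct in polynomial time a bipartite graph on $X\cup Y$ with these properties.

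- If the graph has a $k$-clique, some $s$ vertices of $X$ have at least $h_1=n^{6/(k+1)}$ common neighbors.
- If it has none, any $s$ vertices of $X$ have at most $h_0=(k+1)!$ common neighbors.

The congruence can be arranged by adding at most five universal vertices. Small $n$ is handled by exhaustive search.

We also use a family of $2^{O(s)}\log|X|$ colorings of $X$ with $s$ colors, such that every $s$-element set receives distinct colors under some coloring. Such a family can be constructed in time $2^{O(s)}|X|^{O(1)}$ (Alon et al. 1995).

*The data.* For each coloring, let $Y'$ consist of the vertices of $Y$ that have neighbors of every color. Skip the coloring if $Y'$ is empty. The products are the vertices of $X$, a tag for each $b\in Y'$, and a product $p$. For each $b\in Y'$, create:

- a *positive* assortment $S_b$, consisting of the neighbors of $b$, its tag and $p$, with choice $p$;
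- for each color $i$, a *negative* assortment $S_{b,i}$, obtained from $S_b$ by deleting the products of color $i$, with choice $0$.

These $M=(s+1)|Y'|$ assortments are distinct. Define the *gain* of a tree as $|Y'|$ minus the number of assortments on which it errs. A forest with mean gain $\Gamma$ has training error $2(|Y'|-\Gamma)/M$. Run the assumed algorithm with $d=s+2$.

*If there is a clique.* For some coloring, the $s$ vertices with at least $h_1$ common neighbors have distinct colors. Consider the tree that checks them and $p$, and buys $p$ if all are present. It has maximum depth $s+2$ and never buys from a negative assortment. Its gain is at least $h_1$. The returned forest therefore has mean gain at least $h_1-1/2$.

*If there is no clique.* Consider a tree of maximum depth at most $q$. Its gain is at most the sum, over leaves naming $p$, of the number of positive assortments at the leaf minus the number of negative ones.

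If the path to such a leaf makes no left turn at a product of color $i$, then $S_{b,i}$ reaches the leaf whenever $S_b$ does. The leaf contributes at most zero.

Every remaining path makes at least $s$ left turns at products other than $p$. Consider the node just after the $s$th of these. It is determined by the positions of $s$ or $s+1$ left turns, so there are at most

$$\binom{q-1}s+\binom{q-1}{s+1}\le q^{s+1}$$

such nodes. If one of the $s$ products is a tag, at most one positive assortment reaches the node. Otherwise they are $s$ distinct vertices of $X$, and at most $h_0$ positive assortments reach it. The gain is thus at most $h_0q^{s+1}$.

*The decision.* Let $q$ be the largest maximum depth among the returned forests. Since $M\le(s+1)n^{O(1)}$, we have $q=n^{o(1)}$ for fixed $k$. Hence $h_0q^{s+1}<h_1-1/2$ unless $n$ is bounded in terms of $k$.

If this inequality fails, use exhaustive search. Otherwise, a clique exists exactly when some returned forest has mean gain at least $h_1-1/2$. The total time is $f(k)n^{O(1)}$. For a randomized algorithm with bounded error, repeat each call to make the overall error probability small. ∎
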